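# Optimal redistribution rules that do not depend on the risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

For expected risks, the optimal allocation of a risk $X$ is obtained by inserting $X$ into functions which are the same for all $X$. We ask which other convex risk functionals have such a universal redistribution rule. We classify the continuous universal rules of finite, continuous, cash invariant convex functionals of $d$-dimensional risks. After the directions in which the total risk is linear are factored out, the market splits into submarkets of four types. These are quota shares, linear rules with quadratic total risk, one-dimensional comonotone rules with a Choquet integral, and one-dimensional comonotone rules with periodic derivative whose total risk is interpolated from a lattice. If no trader's share is confined to a hyperplane, we prove the converse and determine the individual functionals. The last part treats law invariant differentiable functionals on a non-atomic space, without cash invariance. There a universal $C^1$ rule satisfying a spectral nonlinearity condition forces the functionals to be expected risks on simple risks with values in the range of the rule.

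*Key words:* Optimal risk allocation, redistribution rule, infimal convolution, Choquet integral, L-convexity, expected risk

*JEL classification:* C61, D81, G22

## 1 Introduction

The theory of optimal risk allocation goes back to Borch (1962), who described the optimal exchanges between expected utility maximizers. Corresponding results for convex risk measures are due to Barrieu and El Karoui (2005), Jouini et al. (2008), Filipović and Svindland (2008) and others. Kiesel and Rüschendorf, in the preprint cited below as [KR], treat convex risk functionals of risk vectors on Banach spaces. For expected risks on Orlicz hearts they compute *optimal redistribution rules*, i.e. functions $f_1,\dots,f_n$ such that $(f_1(X),\dots,f_n(X))$ has minimal total risk.

The distribution of $X$ does not enter this computation (see [KR, Lemma 6.2]). The traders can therefore sign the contract before they know which risk it will be applied to. For general risk measures this fails; an optimal deductible, for instance, usually moves with the distribution. In this paper we ask which risk functionals admit one rule that is optimal for all risks. We call such a rule *universal*.

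Three cash invariant examples are classical. Quota shares are universal for dilations of one risk measure (Barrieu and El Karoui (2005)). Linear rules are universal for mean-variance traders. Comonotone rules are universal for traders who use the same convex Choquet integral (see Schmeidler (1986), Chateauneuf et al. (2000)).

Our main result, Theorem 3.4, shows that there is exactly one further type. It applies to continuous rules and to finite continuous convex cash invariant functionals of risk vectors whose total risk is linear in no direction. Every such market with a universal rule is a direct sum of markets of the four types. In particular, nonlinear rules occur only in one-dimensional summands. The fourth type pairs contracts having a periodic derivative with the L-convex functions of discrete convex analysis (Murota (2003)). Monotonicity, law invariance and smoothness are not assumed.

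Earlier converse results prescribe the contracts or the class of preferences. Wang et al. (2022) characterize distortion risk measures, and mixtures of the mean and expected shortfall, by the efficiency of whole classes of insurance contracts. Cerreia-Vioglio et al. (2015) and Bastianello et al. (2024) derive Choquet representations from put–call parities, assuming monotonicity but not convexity. For sublinear functionals, Corollary 3.6 replaces these parities by additivity along one arbitrary non-affine contract. Hara (2007), Carlier et al. (2012) and Aloqeili et al. (2014) study which rules are efficient for expected utilities. The symmetry relation in Lemma 2.4 is of the kind used by Aloqeili et al. (2014), and by Friedrichs and Lax (1971) for entropies of conservation laws. Here it is applied to the Hessian measure across different states.

Section 2 derives this relation. Section 3 contains the classification, and Section 4 its converse for rules which confine no share to a hyperplane. In Section 5 we drop cash invariance and obtain expected risks under additional assumptions. Section 6 gives examples.

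## 2 Universal redistribution rules

Let $(\Omega,\mathcal F,P)$ be a probability space. Let $E$ be a Banach ideal of random variables which contains the space $S$ of simple random variables as a dense subspace. Examples are $L^p$, $1\le p\le\infty$, and the Orlicz hearts of finite Young functions. For a finite-dimensional vector space $V$ we write $E(V)$ and $S(V)$ for the corresponding spaces of $V$-valued risks, and $E^d$, $S^d$ if $V=\mathbb R^d$.

A *risk functional* is a continuous convex function $\varrho:E(V)\to\mathbb R$ with $\varrho(0)=0$. In contrast to [KR], the value $\infty$ is excluded. The *total risk* of risk functionals $\varrho_1,\dots,\varrho_n$ on $E^d$ is

$$R(X):=\bigwedge\varrho_i(X)=\inf\Big\{\sum_{i=1}^n\varrho_i(\xi_i)\ \Big|\ \xi_i\in E^d,\ \sum_{i=1}^n\xi_i=X\Big\}.$$

**Definition 2.1** *A* rule *is a tuple $f=(f_1,\dots,f_n)$ of continuous maps $f_i:\mathbb R^d\to\mathbb R^d$ with $\sum_i f_i=\mathrm{id}$. It is* universal *for $\varrho_1,\dots,\varrho_n$ if*

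$$\sum_{i=1}^n\varrho_i(f_i(X))=R(X)\quad\text{for all }X\in S^d.\tag{2.1}$$

Let $f$ be universal. Then $R$ is convex, $R\le\varrho_1$ and $R(0)$ is finite. Hence $R$ is finite, continuous and subdifferentiable. If $f$ is Lipschitz, (2.1) extends by continuity to all $X\in E^d$. For $q\in\partial R(X)$ we have

$$\varrho_i(f_i(X)+Y)+\sum_{j\ne i}\varrho_j(f_j(X))\ge R(X+Y)\ge R(X)+q(Y).$$

This gives the familiar inclusion (cf. [KR, Proposition 2.6])

$$\partial R(X)\subseteq\partial\varrho_i(f_i(X)),\qquad X\in S^d.\tag{2.2}$$

Let $\pi=(A_1,\dots,A_N)$ be a partition of $\Omega$ into events of positive probability. We identify $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ with the risk $\sum_kx_k1_{A_k}$, and write $R_\pi$ for the restriction of $R$ to these risks. Put

$$F_i(x):=(f_i(x_1),\dots,f_i(x_N)),\qquad u_i(x):=\varrho_i(F_i(x)).$$

The Jacobian $DF_i(x)$, where it exists, is block diagonal with blocks $Df_i(x_k)$.

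**Lemma 2.2** *If $f$ is universal and locally Lipschitz, then $u_i$ is locally Lipschitz and*

$$\nabla u_i=DF_i^{\top}\nabla R_\pi\quad\text{almost everywhere.}\tag{2.3}$$

**Proof:** Finite convex functions on $(\mathbb R^d)^N$ are locally Lipschitz, so $u_i$ is too. Let $R_\pi$, $F_i$ and $u_i$ be differentiable at $x$. By (2.2) the function $y\mapsto u_i(y)-\langle\nabla R_\pi(x),F_i(y)\rangle$ is minimal at $x$. Its gradient therefore vanishes there. □

The distributional Hessian of $R_\pi$ is a positive semidefinite matrix of Radon measures. We write $D^2R_\pi=H\mu$, where $\mu$ is its trace, and denote the $d\times d$ blocks of $H(x)$ by $H_{kl}(x)$. Two standard properties will be needed.

**Lemma 2.3**

1) *On any hyperplane $L$, $\operatorname{rank}H\le1$ holds $\mu$-almost everywhere.*

2) *If $R_\pi$ is differentiable, then $\mu$ vanishes on Borel sets of $\sigma$-finite $\mathcal H^{Nd-1}$-measure.*

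**Proof:** 1) Let $e$ be parallel to $L$. The measure $\langle He,e\rangle\mu$ is the integral, over the lines parallel to $e$, of the second derivatives of $R_\pi$ along these lines. The lines which meet $L$ form a null set. Hence $He=0$ $\mu$-a.e. on $L$.

2) The map $\nabla R_\pi$ is continuous and locally of bounded variation, so its derivative has no jump part. The absolutely continuous part and the Cantor part vanish on such sets (Ambrosio et al. (2000, Proposition 3.92)). □

**Lemma 2.4 (Symmetry relation)** *If $f$ is a universal rule of class $C^1$, then $H(x)DF_i(x)$ is symmetric and positive semidefinite for $\mu$-a.e. $x$. In particular*

$$Df_i(x_k)^\top H_{kl}(x)=H_{kl}(x)Df_i(x_l)\quad\text{for all }i,k,l.\tag{2.4}$$

**Proof:** Put $p=\nabla R_\pi$. For a smooth map $F$ and $w=DF^\top p$, the product rule gives

$$Dw-(Dw)^\top=(DF^\top H-H\,DF)\mu .$$

By approximation in $C^1_{\rm loc}$ this holds for all $F\in C^1$. For $F=F_i$ the left side vanishes by (2.3), which proves the symmetry.

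By (2.2) and the monotonicity of $\partial\varrho_i$, for every vector $e$ and $t>0$,

$$\Big\langle\frac{p(x+te)-p(x)}t,\ \frac{F_i(x+te)-F_i(x)}t\Big\rangle\ge0\quad\text{for a.e. }x.$$

As $t\downarrow0$, the first factor is locally bounded in $L^1$ and converges weakly to the measure $He\,\mu$. The second converges locally uniformly to $DF_i\,e$. Thus $\langle He,DF_i\,e\rangle\ge0$ $\mu$-a.e. It remains to let $e$ run through a countable dense set. □

## 3 Cash invariant risk functionals

We call $\varrho$ *cash invariant* if $\varrho(X+c)=\varrho(X)+\varrho(c)$ for all risks $X$ and all constant vectors $c$. Then $\varrho$ is linear on the constants. This covers monetary risk measures as well as deviation measures.

In this section $\varrho_1,\dots,\varrho_n$ are cash invariant and $f$ is universal. Since $R>-\infty$, all $\varrho_i$ agree on the constants. Hence $R$ is a cash invariant risk functional, and we may and do assume $f_i(0)=0$. Differentiating the cash invariance of $R_\pi$ gives

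$$\sum_{l=1}^NH_{kl}=0\quad\mu\text{-a.e.}\tag{3.1}$$

Cash invariance also allows us to shift and to smooth the rule.

**Lemma 3.1** *Let $\psi$ be a smooth even probability density on $\mathbb R^d$ with compact support or, if $f$ is Lipschitz, the standard normal density. Put $g_i=f_i*\psi$. Then for $\mu$-a.e. $x$ the matrices*

$$H(x)\operatorname{diag}\big(Dg_i(x_1+c),\dots,Dg_i(x_N+c)\big),\qquad c\in\mathbb R^d,\ 1\le i\le n,$$

*are all symmetric and positive semidefinite.*

**Proof:** Let $X$ be simple. For every $w\in\mathbb R^d$ the allocation $(f_i(X+w)-w/n)_i$ of $X$ is optimal, by cash invariance. The optimal $\sigma(X)$-measurable allocations form a closed convex set in a finite-dimensional space. Averaging over $w$ shows that the smooth rule $(g_i(\cdot+c)-c/n)_i$ is universal for each $c$. Now apply Lemma 2.4 for rational $c$ and use continuity in $c$. □

### 3.1 Four types of markets

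**Definition 3.2** *Let $R$ be a cash invariant risk functional on $E(V)$ and $f$ a rule on $V$ with $f_i(0)=0$. The pair $(R,f)$ is of*

- type P (proportional) *if $f_i(x)=a_ix$ with numbers $a_i\ge0$;*

- type Q (quadratic) *if $f_i(x)=M_ix$ is linear and $R(X)=\ell(X)+\frac12\Gamma(X,X)$, where $\ell$ is continuous and linear, $\Gamma$ is continuous and bilinear, and $\Gamma$ and all forms $\Gamma(M_i\,\cdot,\cdot)$ are symmetric and positive semidefinite;*

- type C (Choquet) *if $V\cong\mathbb R$, all $f_i$ are nondecreasing and, with $v(A)=R(1_A)$,*
$$R(X)=\int_0^\infty v(X>t)\,dt+\int_{-\infty}^0\big(v(X>t)-v(\Omega)\big)\,dt,\qquad X\in S;\tag{3.2}$$

- type L (lattice) *if $V\cong\mathbb R$, all $f_i$ are nondecreasing, and there are $\tau>0$ and numbers $a_i$ with $f_i(x+\tau)=f_i(x)+a_i\tau$ for all $x$ and*
$$R(X)=\int_0^1R\big(\tau\lfloor X/\tau+u\rfloor\big)\,du,\qquad X\in S.\tag{3.3}$$

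Formula (3.3) says that the risk of $X$ is the mean risk of its random rounding to $\tau\mathbb Z$.

The last two types have a common geometric description. Let $G=\{0\}$ or $G=\tau\mathbb Z$. The hyperplanes $\{x_k-x_l=t\}$, $k\ne l$, $t\in G$, cut $\mathbb R^N$ into closed convex sets, which we call *$G$-cells*. Each cell is an intersection of half-spaces $\{x_k-x_l\le t\}$ with $t\in G$. Consequently:

(∗) If $\varphi$ is nondecreasing and $\varphi(\cdot+t)=\varphi+t$ for all $t\in G$, then $\varphi$, applied coordinatewise, maps every $G$-cell into itself.

**Lemma 3.3** *Let $R$ be a cash invariant risk functional on $E$. All $R_\pi$ are affine on all $G$-cells if and only if (3.2) holds, in the case $G=\{0\}$, or (3.3) holds, in the case $G=\tau\mathbb Z$.*

**Proof:** Let $G=\{0\}$. The cells are cones and $R(0)=0$. On the cell $x_1\ge\dots\ge x_N$ we have

$$x=x_N1_\Omega+\sum_{k<N}(x_k-x_{k+1})1_{A_1\cup\dots\cup A_k}.$$

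Linearity of $R_\pi$ on this cell is exactly (3.2).

Now let $G=\tau\mathbb Z$, without loss of generality with $\tau=1$. By (∗) the vectors $\lfloor x+u\rfloor$ lie in every cell containing $x$, and their mean over $u\in[0,1]$ is $x$. So affinity on the cells implies (3.3).

For the converse write $x=z+s$ with $z\in\mathbb Z^N$ and, after reordering, $1=:s_0>s_1\ge\dots\ge s_N\ge s_{N+1}:=0$. Then

$$\int_0^1R(\lfloor x+u\rfloor)\,du=\sum_{k=0}^N(s_k-s_{k+1})\,R\big(z+1_{A_1\cup\dots\cup A_k}\big).\tag{3.4}$$

In the interior of a cell, the integer parts of $x-x_N1_\Omega$ and the order of its fractional parts are constant. By (3.3) and (3.4), $R(x)=R(x-x_N1_\Omega)+x_NR(1_\Omega)$ is affine there. □

### 3.2 The classification

A vector $v\in\mathbb R^d$ is *neutral* if $t\mapsto R(tv1_A)$ is affine for every event $A$. We call $R$ *nondegenerate* if only $0$ is neutral. The remark after the proof shows how neutral vectors are removed.

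**Theorem 3.4 (Classification of universal rules)** *Let $\varrho_1,\dots,\varrho_n$ be cash invariant risk functionals on $E^d$ with a universal rule $f$, $f_i(0)=0$, and with nondegenerate total risk $R$. Then there is a decomposition $\mathbb R^d=W_1\oplus\dots\oplus W_m$, written $x=\sum_jx^j$, such that*

$$R(X)=\sum_{j=1}^mR^j(X^j),\qquad f_i(x)=\sum_{j=1}^mf_i^j(x^j),\tag{3.5}$$

*where each $(R^j,f^j)$ is a pair on $W_j$ of type P, Q, C or L. In particular $f$ is Lipschitz and is optimal for all $X\in E^d$.*

**Proof:** a) *Choice of coordinates.* Let $\mathcal B$ be the set of finite sums of matrices $\int_KH_{kk}\,d\mu$, where the partition $\pi$, the index $k$ and the compact set $K$ are arbitrary. These matrices are positive semidefinite. Choose $B\in\mathcal B$ of maximal rank. Since $\mathcal B$ is closed under addition, $\ker B\subseteq\ker B'$ for all $B'\in\mathcal B$.

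If $v\in\ker B$, the second derivative of every $R_\pi$ in the direction $v1_{A_k}$ vanishes, so $v$ is neutral. Thus $B$ is positive definite.

Let $\psi$ be as in Lemma 3.1, with compact support, and put $g_i=f_i*\psi$. The diagonal blocks in that lemma show that, for $\mu$-a.e. $x$, the matrix $H_{kk}(x)Dg_i(z)$ is symmetric and positive semidefinite for all $z\in\mathbb R^d$. By integration the same holds for $B\,Dg_i(z)$.

We pass to the coordinates $B^{1/2}x$. In these, $Dg_i(z)$ is itself symmetric and positive semidefinite. Since $\sum_iDg_i=I$, we have $0\le Dg_i\le I$. Let $\psi$ tend to the Dirac measure. It follows that $f_i$ is $1$-Lipschitz, and that $Df_i$ is symmetric with $0\le Df_i\le I$ almost everywhere.

Now let $\gamma$ be the standard normal density in the new coordinates, and put $M_i=Df_i*\gamma$. These are smooth bounded symmetric matrix functions. By Lemma 3.1, for $\mu$-a.e. $x$,

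$$M_i(x_k+c)H_{kl}(x)=H_{kl}(x)M_i(x_l+c)\quad\text{for all }c,i,k,l.\tag{3.6}$$

The Fourier transform of $\gamma$ has no zeros, so convolution with $\gamma$ is injective on bounded functions. Hence, if an entry of $M_i$ is zero, constant or periodic, the corresponding entry of $Df_i$ has the same property almost everywhere.

b) *Splitting.* As the $M_i(z)$ are symmetric, $\mathbb R^d$ is an orthogonal sum of minimal nonzero subspaces $V_\alpha$ invariant under all of them. Then $Df_i$ is block diagonal. So $f_i(z)=\sum_\alpha f_i^\alpha(z^\alpha)$ with $f_i^\alpha:V_\alpha\to V_\alpha$, and the block $M_i^\alpha$ depends only on $z^\alpha$. We call $V_\alpha$ *linear* if all $M_i^\alpha$ are constant. In this case $f_i^\alpha(z)=M_i^\alpha z$.

Fix $x$ satisfying (3.6). The block $J=H_{kl}^{\alpha\beta}(x):V_\beta\to V_\alpha$ satisfies

$$M_i^\alpha(x_k^\alpha+c^\alpha)\,J=J\,M_i^\beta(x_l^\beta+c^\beta)\quad\text{for all }c,i.\tag{3.7}$$

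Its kernel and its range are therefore invariant subspaces. As in Schur's lemma, $J$ is zero or invertible.

Suppose that $\alpha\ne\beta$ and that $J$ is invertible. Since $c^\alpha$ and $c^\beta$ vary independently, both spaces are linear. They have the same dimension, and if this dimension is one, then $M_i^\alpha=M_i^\beta$ for all $i$.

We take as the spaces $W_j$ the nonzero spaces in the following list:

- each nonlinear $V_\alpha$;
- the sum of all linear $V_\alpha$ of dimension at least two;
- for each vector $(a_1,\dots,a_n)$, the sum of the one-dimensional linear $V_\alpha$ on which $M_i^\alpha=a_i$ for all $i$.

By the preceding argument, the mixed second derivatives of $R_\pi$ between different $W_j$ vanish. Since $R(0)=0$, this gives (3.5) with $R^j=R|_{E(W_j)}$, first for simple $X$ and then by continuity for all $X$. Summands of the third kind are of type P.

c) *Nonlinear summands.* Let $W_j=V_\alpha$ be nonlinear. Put $\theta_i=\operatorname{tr}M_i^\alpha$, and let $G\subseteq V_\alpha$ be the closed group of common periods of $\theta_1,\dots,\theta_n$.

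We claim that $G\ne V_\alpha$. The matrix function $M_i^\alpha$ is a symmetric Jacobian, hence a Hessian, so $\Delta M_i^\alpha=D^2\theta_i$. If all $\theta_i$ were constant, the entries of the $M_i^\alpha$ would be bounded harmonic functions. By Liouville's theorem they would be constant, contrary to the nonlinearity of $V_\alpha$. Being a proper closed subgroup, $G$ is contained in $\{z\mid\langle w,z\rangle\in\mathbb Z\}$ for some $w\in V_\alpha\setminus\{0\}$.

If $H^{\alpha\alpha}_{kl}(x)$ is invertible, we can take traces in (3.7). Thus for $k\ne l$ and $\mu$-a.e. $x$,

$$H_{kl}^{\alpha\alpha}(x)\ne0\ \Longrightarrow\ H_{kl}^{\alpha\alpha}(x)\text{ is invertible and }x_k^\alpha-x_l^\alpha\in G.\tag{3.8}$$

The points with $x_k^\alpha-x_l^\alpha\in G$ lie on countably many hyperplanes. There $H$ has rank at most one $\mu$-a.e., by Lemma 2.3.

If $\dim V_\alpha\ge2$, then (3.8) forces $H_{kl}^{\alpha\alpha}=0$ $\mu$-a.e. for $k\ne l$. By (3.1) the same then holds for $k=l$. Since $\pi$ is arbitrary, all vectors in $V_\alpha$ would be neutral, which is excluded.

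Hence $\dim V_\alpha=1$, and $G$ is $\{0\}$ or $\tau\mathbb Z$. By (3.8) and (3.1) the Hessian of $R^j_\pi$ vanishes in the interior of every $G$-cell, so Lemma 3.3 applies. The functions $f_i^\alpha$ are nondecreasing by a). If $G=\tau\mathbb Z$, then $(f_i^\alpha)'*\gamma=\theta_i$ has period $\tau$, and so has $(f_i^\alpha)'$. The summand is therefore of type C or L.

d) *The remaining summand.* Let $W=W_j$ be the sum of the linear $V_\alpha$ of dimension at least two. The constant matrices $M_i$ act on $W^N$ coordinatewise. By (3.6) they commute with the Hessian of any mollification $\phi$ of $R_\pi^j$.

Fix $x$ and consider the symmetric trilinear form $T=D^3\phi(x)$. Each $M_i$ can be moved from any argument of $T$ to any other. Hence

$$T(M_iM_hu,v,w)=T(u,M_iv,M_hw)=T(M_hM_iu,v,w).$$

The space $Z=\{u\mid T(u,\cdot,\cdot)=0\}$ is thus invariant under all $M_i$ and contains the ranges of all commutators $M_iM_h-M_hM_i$.

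On a space $V_\alpha\subseteq W$ the $M_i$ do not all commute, since otherwise they would have a common eigenvector, contradicting minimality. So $Z$ meets each of the $N$ copies of $V_\alpha$ in $W^N$ nontrivially. By minimality it contains each of them. Therefore $T=0$.

It follows that $\phi$, and in the limit $R_\pi^j$, is a polynomial of degree at most two. Put

$$\ell(X)=\tfrac12\big(R^j(X)-R^j(-X)\big),\qquad\Gamma(X,Y)=R^j(X+Y)-R^j(X)-R^j(Y).$$

Then $\ell$ is linear, $\Gamma$ is bilinear and $R^j(X)=\ell(X)+\frac12\Gamma(X,X)$. This holds on $S(W)$, and by continuity on $E(W)$. On $W^N$ the form $\Gamma$ is the Hessian of $R_\pi^j$. By convexity and Lemma 3.1, $\Gamma$ and the forms $\Gamma(M_i\,\cdot,\cdot)$ are symmetric and positive semidefinite. This is type Q. □

**Remark (Neutral vectors):** Without nondegeneracy the theorem applies to a quotient. Subtract some $q\in\partial R(0)$ from all $\varrho_i$. Then $R\ge0$, and $\varrho_i\ge0$ by (2.2). For neutral $v$ the convex function $R$ vanishes on the lines $\mathbb Rv1_A$, so it is invariant under translations along them. Hence the neutral vectors form a subspace $V_0$, and $R(X+Z)=R(X)$ for $Z\in E(V_0)$.

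In step a) we now have $\ker B=V_0$. The symmetry of $B\,Dg_i$ gives $Dg_iV_0\subseteq V_0$, so $f$ induces a rule on $\mathbb R^d/V_0$. This rule is universal for the functionals $\inf_{Z\in E(V_0)}\varrho_i(\cdot+Z)$. Their total risk is the nondegenerate functional induced by $R$. In particular, for $d=1$ nondegeneracy means that $R$ is not linear. □

**Corollary 3.5** *Let the assumptions of Theorem 3.4 hold.*

1) *If $R$ is Gâteaux differentiable, then $f$ is linear.*

2) *If $d\ge2$, and $R$ is neither quadratic nor a nontrivial direct sum as in (3.5), then $f$ is a quota share.*

3) *If $d=1$ and the derivatives $f_i'$ have no common nonzero period, then $R$ is a Choquet integral.*

**Proof:** 1) A differentiable function which is affine on all cells is affine. A summand of type C or L would therefore consist of neutral vectors. Statements 2) and 3) follow from the list of types. □

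Statement 3) applies to stop-loss contracts and to all contracts with finitely many layers which are not quota shares. For sublinear functionals the periodic case disappears.

**Corollary 3.6 (One contract suffices)** *Let $\varrho$ be a sublinear cash invariant risk functional on $E$. Suppose that for one continuous non-affine function $h$,*

$$\varrho(X)=\varrho(h(X))+\varrho(X-h(X))\quad\text{for all }X\in S.$$

*Then $\varrho$ is a Choquet integral, i.e. it satisfies (3.2).*

**Proof:** We may assume that $\varrho$ is not linear and that $h(0)=0$. By sublinearity $\varrho\wedge\varrho=\varrho$, so the rule $(h,\mathrm{id}-h)$ is universal. The pair is of type C or L. In the second case, note that near the origin each $\{0\}$-cell is contained in one $\tau\mathbb Z$-cell. By positive homogeneity $\varrho_\pi$ is linear on the whole $\{0\}$-cell, and Lemma 3.3 gives (3.2). □

## 4 The individual risk functionals

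We now prove the converse of Theorem 3.4 and determine the traders' functionals. Let $(R,f)$ be any direct sum (3.5) of pairs of the four types. Assume that $f$ is *full*, i.e. that no $f_i$ maps $\mathbb R^d$ into a hyperplane. Then the $a_i$ in types P and L are positive and sum to one, and the $M_i$ in type Q are invertible. We define $\varrho_i^0(Y)=\sum_j\varrho_i^j(Y^j)$, where

$$\varrho_i^j(Y)=\begin{cases}a_iR^j(Y/a_i)&\text{for types P and L,}\\ \ell(Y)+\frac12\Gamma(M_i^{-1}Y,Y)&\text{for type Q,}\\ R^j(Y)&\text{for type C.}\end{cases}\tag{4.1}$$

These are cash invariant risk functionals. For type Q, convexity follows on substituting $Y=M_iX$. Cash invariance holds because $\Gamma(X,c)=0$ for constant $c$.

**Theorem 4.1 (Characterization of the traders)** *Let $(R,f)$ be a direct sum of pairs of types P, Q, C and L, and let $f$ be full. For risk functionals $\varrho_1,\dots,\varrho_n$ on $E^d$ the following statements are equivalent:*

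1) *Their total risk is $R$, and $f$ is universal for them.*

2) *For all $i$, $\varrho_i\ge\varrho_i^0$, and $\varrho_i(f_i(X))=\varrho_i^0(f_i(X))$ for all $X\in S^d$.*

*If all $f_i$ are onto, in particular if there is no summand of type C, then 2) means $\varrho_i=\varrho_i^0$ for all $i$.*

**Proof:** a) We first show that $\varrho_1^0,\dots,\varrho_n^0$ satisfy 1). It suffices to consider one summand.

In types P, L and C we have $\sum_i\varrho_i^0(\xi_i)\ge R(\sum_i\xi_i)$ by convexity or sublinearity. Equality for $\xi_i=f_i(X)$ is clear in type P. In type L, (∗) shows that the risks $f_i(X)/a_i$ lie in every cell containing $X$. Since $X=\sum_ia_i\,(f_i(X)/a_i)$, Lemma 3.3 gives equality. In type C the same argument applies to the risks $f_i(X)$ and the $\{0\}$-cells.

In type Q all $\varrho_i^0$ have the same derivative $\ell+\Gamma(X,\cdot)$ at $M_iX$. So this allocation is optimal, and its total risk is $\ell(X)+\frac12\sum_i\Gamma(X,M_iX)=R(X)$.

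b) 2) ⇒ 1). By a) we have $\bigwedge\varrho_i\ge R$, and $\sum_i\varrho_i(f_i(X))=R(X)$ on $S^d$. So $f$ is universal, and $\bigwedge\varrho_i=R$ by continuity.

c) 1) ⇒ 2). The rule $f$ is Lipschitz. By Lemma 2.2, for each partition the functions $\varrho_i\circ F_i$ and $\varrho_i^0\circ F_i$ have the same gradient almost everywhere. Both vanish at $0$, so they coincide. This is the asserted equality.

Now let $Y\in S^d$. In types P, Q and L the map $f_i^j$ is onto. There we choose a simple $X^j$ with $f_i^j(X^j)=Y^j$, and any $q^j\in\partial R^j(X^j)$. In type C we put $X^j=0$ and choose, by sublinearity, $q^j\in\partial R^j(0)$ with $q^j(Y^j)=R^j(Y^j)$. Then $q=\sum_jq^j$ lies in $\partial R(X)$, and (2.2) gives

$$\varrho_i(Y)\ge\varrho_i(f_i(X))+q(Y-f_i(X))=\varrho_i^0(Y).$$

The inequality extends to $E^d$ by continuity. The last statement also follows from the density of $S^d$. □

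For cash invariant functionals with nondegenerate total risk, Theorems 3.4 and 4.1 together give a necessary and sufficient condition for a full rule to be universal.

## 5 Universal rules and expected risks

We now drop cash invariance and return to the functionals which motivated the question. We use the following nonlinearity condition on a $C^1$ rule.

(NL) The set $\Sigma$ of all $(x,y)\in\mathbb R^{2d}$ for which $Df_1(x)$ and $Df_1(y)$ have a common complex eigenvalue has $\sigma$-finite $\mathcal H^{2d-1}$-measure.

For $d=1$ this holds if $f_1'$ is piecewise strictly monotone, since $\Sigma$ is then covered by countably many monotone graphs.

For general $d$ it holds if $f_1$ is real analytic and no number is an eigenvalue of $Df_1(x)$ for all $x$. Indeed, $\Sigma$ is the zero set of the analytic function

$$(x,y)\mapsto\prod_\lambda\det(Df_1(y)-\lambda I),$$

where $\lambda$ runs through the eigenvalues of $Df_1(x)$ with multiplicity. For fixed $x$ no factor vanishes identically in $y$. So this function is nonzero, and its zero set is covered by countably many hypersurfaces.

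**Theorem 5.1 (Characterization of expected risks)** *Let $P$ be non-atomic. Let $\varrho_1,\dots,\varrho_n$ be law invariant risk functionals on $E^d$, at least one of which is Gâteaux differentiable. Suppose that they have a universal rule $f$ of class $C^1$ satisfying (NL). Put $r_i(y)=\varrho_i(y1_\Omega)$. Then*

$$\varrho_i(Y)=\mathbf E[r_i(Y)]\tag{5.1}$$

*for all simple $Y$ with values in $f_i(\mathbb R^d)$. If $f_i$ is onto, (5.1) holds for all bounded $Y$.*

**Proof:** By (2.2), $\partial R(X)$ is a singleton for simple $X$. Hence every $R_\pi$ is differentiable.

Let $k\ne l$. The set $\{x\mid(x_k,x_l)\in\Sigma\}$ is closed. As the product of $\Sigma$ with a Euclidean space, it has $\sigma$-finite $\mathcal H^{Nd-1}$-measure. By Lemma 2.3 it is $\mu$-null. Outside this set, (2.4) for $i=1$ is a Sylvester equation whose coefficients have disjoint spectra. Thus $H_{kl}=0$ $\mu$-a.e.

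The $k$-th block of $\nabla R_\pi$ therefore depends only on $x_k$. By (2.3) the same is true of $\nabla u_i$. With $m(y,A):=\varrho_i(f_i(y1_A))-r_i(f_i(0))$ we obtain

$$\varrho_i\Big(f_i\Big(\sum_kx_k1_{A_k}\Big)\Big)=r_i(f_i(0))+\sum_km(x_k,A_k).\tag{5.2}$$

In particular $m(y,\cdot)$ is finitely additive. By law invariance $m(y,A)$ depends on $A$ only through $P(A)$. It is bounded below in $A$, since $\varrho_i$ has a continuous affine minorant. As $P$ is non-atomic, it defines an additive function on $[0,1]$ which is bounded below, and such a function is linear. Hence

$$m(y,A)=P(A)\big(r_i(f_i(y))-r_i(f_i(0))\big),$$

and (5.2) becomes (5.1). Bounded risks are uniform limits of simple ones, which gives the last statement. □

The passage from (5.2) to (5.1) is the usual argument for modular law invariant functionals; see Wang and Yu (2026, Theorem 3).

**Remark:** Neither differentiability nor (NL) can be omitted. For two traders using the same expected shortfall, every comonotone rule is universal. Entropic risk measures are differentiable and have a universal quota share. Neither family consists of expected risks. We do not classify the functionals which are neither cash invariant nor covered by Theorem 5.1. □

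## 6 Examples

We assume that some event has probability strictly between $0$ and $1$. The first example shows that type L is a large class.

**Example 6.1 (Rounded risk measures)** Let $\varrho$ be a monotone cash invariant risk functional on $L^\infty$ with $\varrho(1)=1$. Suppose that it is submodular:

$$\varrho(X\vee Y)+\varrho(X\wedge Y)\le\varrho(X)+\varrho(Y).$$

The entropic risk measure $\log\mathbf E[e^X]$ and the optimized certainty equivalents are submodular (Wang and Yu (2026)). Define

$$R(X)=\int_0^1\varrho(\lfloor X+u\rfloor)\,du.$$

The integrand increases by $1$ when $u$ is replaced by $u+1$, so $R$ is cash invariant. It is also monotone, and hence continuous. It agrees with $\varrho$ on integer-valued risks and thus satisfies (3.3) with $\tau=1$.

By (3.4), on each open unit cube with integer vertices $R_\pi$ is the Lovász extension of a submodular set function. Such extensions are convex (Lovász (1983)). The translates of these cubes by constants cover $\mathbb R^N$, so $R_\pi$ is convex, and so is $R$. In the terminology of Murota (2003), $R_\pi$ is the convex extension of an L-convex function. Rounding to $\tau\mathbb Z$ instead of $\mathbb Z$ gives a functional at uniform distance at most $\tau$ from $\varrho$.

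Let $\varrho$ be entropic. Then $t\mapsto R(t1_A)$ is the piecewise linear interpolation, at the integers, of $\log(1-P(A)+P(A)e^t)$. Hence $R$ is a law invariant convex risk measure which is neither quadratic nor a Choquet integral.

Consider two traders with $\varrho_1(Y)=\varrho_2(Y)=\frac12R(2Y)$. Let the first pay the layers $[k,k+\frac12]$ and the second the layers $[k+\frac12,k+1]$, $k\in\mathbb Z$. By Theorem 4.1 this alternating contract is optimal for every bounded risk.

**Example 6.2 (Mean-variance traders)** Let $C_1,\dots,C_n$ be positive definite $d\times d$ matrices with sum $C$, and let $\kappa$ be a linear form on $\mathbb R^d$. On $(L^2)^d$ put

$$\varrho_i(X)=\kappa(\mathbf EX)+\tfrac12\mathbf E\big\langle C_i^{-1}(X-\mathbf EX),X-\mathbf EX\big\rangle .$$

These are the functionals (4.1) of type Q with $M_i=C_iC^{-1}$. For $n\ge3$ and $d\ge2$ the $M_i$ need not commute. Thus type Q does not reduce to direct sums of type P.

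**Example 6.3 (Gini functional)** Let all traders use

$$\varrho(X)=\kappa(\mathbf EX)+\mathbf E\|X-X'\|,\qquad X\in(L^1)^d,$$

where $X'$ is an independent copy of $X$ and $\|\cdot\|$ is the Euclidean norm. This functional is sublinear and nondegenerate, and $R=\varrho$.

For $d=1$ it is a Choquet integral, so every comonotone rule is universal. For $d\ge2$ a nontrivial decomposition (3.5), tested on $X=(v^1+v^2)1_A$, would give $\|v^1+v^2\|=\|v^1\|+\|v^2\|$ for linearly independent vectors. This is impossible. By Corollary 3.5 the quota shares are then the only universal rules, up to cash transfers.

## Bibliography

M. Aloqeili, G. Carlier, and I. Ekeland. Restrictions and identification in a multidimensional risk-sharing problem. *Economic Theory*, 56:409–423, 2014.

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

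P. Barrieu and N. El Karoui. Inf-convolution of risk measures and optimal risk transfer. *Finance and Stochastics*, 9:269–298, 2005.

L. Bastianello, A. Chateauneuf, and B. Cornet. Put–call parities, absence of arbitrage opportunities, and nonlinear pricing rules. *Mathematical Finance*, 34, 2024.

K. Borch. Equilibrium in a reinsurance market. *Econometrica*, 30:424–444, 1962.

G. Carlier, R.-A. Dana, and A. Galichon. Pareto efficiency for the concave order and multivariate comonotonicity. *Journal of Economic Theory*, 147:207–229, 2012.

S. Cerreia-Vioglio, F. Maccheroni, and M. Marinacci. Put–call parity and market frictions. *Journal of Economic Theory*, 157:730–762, 2015.

A. Chateauneuf, R.-A. Dana, and J.-M. Tallon. Optimal risk-sharing rules and equilibria with Choquet-expected-utility. *Journal of Mathematical Economics*, 34:191–214, 2000.

D. Filipović and G. Svindland. Optimal capital and risk allocations for law- and cash-invariant convex functions. *Finance and Stochastics*, 12:423–439, 2008.

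K. O. Friedrichs and P. D. Lax. Systems of conservation equations with a convex extension. *Proc. Nat. Acad. Sci. USA*, 68:1686–1688, 1971.

C. Hara. Necessary and sufficient conditions for the efficient risk-sharing rules and the representative consumer's utility function. Working paper, Kyoto University, 2007.

E. Jouini, W. Schachermayer, and N. Touzi. Optimal risk sharing for law invariant monetary utility functions. *Mathematical Finance*, 18:269–292, 2008.

[KR] S. Kiesel and L. Rüschendorf. Optimal risk allocation for convex risk functionals in general domains. Preprint, University of Freiburg.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

D. Schmeidler. Integral representation without additivity. *Proc. Amer. Math. Soc.*, 97:255–261, 1986.

Q. Wang, R. Wang, and R. Zitikis. Risk measures induced by efficient insurance contracts. *Insurance: Mathematics and Economics*, 103:56–65, 2022.

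R. Wang and J. Yu. Submodular risk measures. arXiv:2603.01232, 2026.
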